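# Rigidity of copula families closed under margins and Markov combinations

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gaussian and the multinomial family have finitely many parameters in each dimension, and both are closed under taking margins and under gluing two distributions with conditional independence. The question of which copula families share these properties is studied without assuming any functional form. The families considered consist of absolutely continuous copulae, are closed under both operations in all dimensions, and have bivariate members whose closure is finite-dimensional. It is shown that if such a family contains one regular pair-copula, meaning a differentiable one with smooth, finite Fisher information and a strictly monotone regression, then all its members are Gaussian. It is further shown, with no smoothness assumption, that every member with bounded full conditional densities is multinomial, that is, constant on the cells of a product of finite partitions. Hence no such family contains a positively dependent Clayton, Gumbel, Joe or Frank copula, or a t-copula with non-zero correlation, and the Gaussian family cannot be enlarged.

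*Keywords:* Bayesian Networks, copulae, decomposable models, Markov combination, characterisation of the normal distribution, Fisher information

## 1. Introduction

Most of the theory of Bayesian Networks (BNs) is written for Gaussian or multinomial variables (Lauritzen, 1996). These families have a property that is used constantly. If members are placed consistently on the cliques of a chordal graph, the resulting joint distribution is again a member, and so are all its margins. Sparse models are therefore submodels of denser ones, and cliques can be merged, or variables eliminated, without leaving the family.

Copulae have been brought in to describe dependence that is not Gaussian. Elidan (2010) assigns a multivariate copula to each variable and its parents, while Bauer et al. (2012) and Hobæk Haff et al. (2016) use pair-copula constructions (Aas et al., 2009). When comparing these approaches, Hobæk Haff et al. (2016, Section 4) point out that clique copulae must both agree on their overlaps and respect the conditional independencies of the graph. They doubt that this can be arranged within any copula family but the Gaussian.

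The negative results known to us concern one functional form at a time. An elliptical distribution with a conditional independence is normal (Baba et al., 2004; see also Rossell and Zwiernik, 2021), and Archimedean copulae are incompatible with Markov dependence (Lagerås, 2010). These results need only a single conditional independence, but leave open whether a better family could be designed. Geiger and Heckerman (2002) obtain characterisations from coherence between graphs, but for parameter priors within a given model.

In this paper we allow any functional form, and ask for closure in all dimensions. We show that a finite-dimensional closed family containing one regular pair-copula is entirely Gaussian (Theorem 1). We also show that, in any finite-dimensional closed family, the members with bounded conditional densities are multinomial (Theorem 2). Only the bivariate members need be finite-dimensional.

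The proofs treat a copula as a statistical experiment about one of its variables. Gluing lets us repeat the experiment and draw a new value from the posterior. Many repetitions produce a diffusion, while very weak experiments expose cumulants. In both regimes, a departure from the classical models creates arbitrarily many free parameters.

Section 2 gives the definitions and the theorems, and Section 3 treats weak experiments. Theorems 1 and 2 are proved in Sections 4 and 5. Examples follow in Section 6, and open questions in Section 7.

## 2. Copula families and Markov combinations

All copulae are absolutely continuous and are identified with their densities. Let $c_1(\boldsymbol a,\boldsymbol s)$ and $c_2(\boldsymbol s,\boldsymbol b)$ have the same margin $c_S(\boldsymbol s)$ on a non-empty set $S$ of variables. Their *Markov combination* (Dawid and Lauritzen, 1993) is

$$c(\boldsymbol a,\boldsymbol s,\boldsymbol b)=\frac{c_1(\boldsymbol a,\boldsymbol s)\,c_2(\boldsymbol s,\boldsymbol b)}{c_S(\boldsymbol s)},\tag{1}$$

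with $0/0=0$. A family $\mathcal C=\bigcup_d\mathcal C_d$ of copulae, where $d$ is the number of variables, is *closed* if it is stable under permutations of the variables, margins and (1). Equivalently, it also contains every decomposable model on a connected graph with clique copulae in $\mathcal C$, and all margins of such models.

Let $\mathcal K_d$ be the $L^1$-closure of $\mathcal C_d$. We call $\mathcal C$ *finite-dimensional* if there is an integer $D\ge1$ such that every compact subset of $\mathcal K_2$ has covering dimension at most $D$.

This is a weak requirement, since covering dimension is at most Hausdorff dimension (Hurewicz and Wallman, 1941). It holds if the distribution functions in $\mathcal C_2$ can be covered by $O(\varepsilon^{-D})$ balls of radius $\varepsilon$ in the supremum norm. It also holds if $\mathcal K_2$ lies in a model with finitely many real parameters that is locally Lipschitz in that norm. Passing to the closure is necessary, because the closed family generated by one copula is countable.

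A pair-copula $c$ of $(U,V)$ is *regular* if:

1. The map $u\mapsto c(u,\cdot)$ is continuously differentiable from $(0,1)$ into $L^1$, and $I(u)=\int(\partial_uc)^2/c\,dv$ is finite and $C^\infty$ on $(0,1)$.
2. There is a bounded $h$ such that $E[h(V)\mid U=u]$ has a positive derivative on $(0,1)$.

Nothing is assumed at the boundary, so tail dependence is allowed. A copula is *multinomial* if its density is a.e. constant on the cells of a product of finite measurable partitions of $(0,1)$.

**Theorem 1.** *If a closed, finite-dimensional family contains a regular pair-copula, then all its members are Gaussian copulae.*

**Theorem 2.** *In a closed, finite-dimensional family, every member for which the conditional density of each variable given the others is bounded is multinomial. This applies in particular to every bounded pair-copula density.*

Until Section 6, $\mathcal C$ is closed and finite-dimensional, and $\mathcal K=\bigcup_d\mathcal K_d$. Only two cases of (1) will be used: *attaching*, where $|S|=1$, and *duplicating*, where $c_2$ is a copy of $c_1$.

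**Proposition 1.** *Permutations, margins, attaching and duplicating are Lipschitz operations in $L^1$, and $\mathcal K$ is stable under them.*

*Proof.* This is clear for the first three operations. For non-negative integrable $\ell$, put $\Theta(\ell)=\ell\otimes\ell/\int\ell$. The triangle inequality gives

$$\|\Theta(\ell)-\Theta(\ell')\|_1\le3\|\ell-\ell'\|_1.\tag{2}$$

Applying (2) to $c_1(\cdot,\boldsymbol s)$ and integrating over $\boldsymbol s$ treats duplication. The margins required in these cases of (1) always agree, so the operations can be applied along approximating sequences. □

**Proposition 2.** *If a continuous map from an $n$-dimensional cube into $\mathcal K_2$ sends each pair of opposite faces to disjoint sets, then $n\le D$.*

*Proof.* Cover the compact image by open sets, none of which meets the images of two opposite faces. There is a finite open refinement in which each point lies in at most $D+1$ sets. Its preimage covers the cube, and no member meets two opposite faces. By Lebesgue's covering theorem, some point lies in $n+1$ members of such a cover. □

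A *channel* is a member $p(x,z)$ of $\mathcal K$, viewed as the law of one variable $X$ and a vector $Z$ of observations. Attaching two channels along $X$ gives their *product* $p\otimes q$. Duplicating over $Z$ and then dropping $Z$ gives the *resampling density*

$$r_p(x,x')=\int\frac{p(x,z)\,p(x',z)}{p_Z(z)}\,dz\ \in\ \mathcal K_2.$$

This is one sweep of a two-block Gibbs sampler (Liu et al., 1994).

Each $k\in\mathcal K_2$ is the kernel of a Markov operator $K$ on $L^2(0,1)$, and products of such operators again have kernels in $\mathcal K_2$. This is the product of Darsow et al. (1992). The operator $R_p$ of $r_p$ satisfies

$$\langle f,R_pf\rangle=E\big[E(f(X)\mid Z)^2\big],\qquad 0\le R_p\le R_{p\otimes q}\le1,\qquad R_k=KK^*.\tag{3}$$

## 3. From weak channels to polynomials

Let $A\subset(0,1)$ have positive measure, let $\mu$ be the uniform law on $A$, and let $Y:A\to\mathbb R^r$ have moments of all orders. Write $\pi^{[m]}$ for the homogeneous part of degree $m$ of a polynomial $\pi$. We call $v\in\mathbb C^r$ an *asymptotic direction* if $\pi^{[m]}(v)=0$ whenever $\pi$ has degree at most $m$ and vanishes on the support of $Y$.

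**Proposition 3.** *Let $p_s$, $0<s<1$, be a continuous path of channels in which $Z$ determines whether $X\in A$. Suppose that, given $X\in A$, the law $\nu$ of $Z$ does not depend on $s$, and that the density $\ell_s$ of $(X,Z)$ with respect to $\mu\otimes\nu$ satisfies*

$$\ell_s(x,z)=\sum_{m=0}^Ms^m\pi_m(Y(x);z)+O(s^{M+1})\quad\text{in }L^q(\mu\otimes\nu)\text{ as }s\to0,\tag{4}$$

*for all $M$ and all $q<\infty$. Here $\pi_0=1$, and $\pi_m(\cdot\,;z)$ is a real polynomial of degree at most $m$ with coefficients in every $L^q(\nu)$. For an asymptotic direction $v$, define the formal power series*

$$B(w,z)=\sum_mw^m\pi_m^{[m]}(v;z),\qquad\Psi(w,w')=\int B(w,z)\,\bar B(w',z)\,d\nu(z),$$

*where the bar conjugates the coefficients. Then $\log\Psi$ is a polynomial.*

*Proof.* By the choice of $v$, the functional $\pi(Y)\mapsto\pi^{[k]}(v)$ is well defined on the polynomials in $Y$ of degree at most $k$, viewed as elements of $L^2(\mu)$. It therefore equals $\int f_k\,\pi(Y)\,d\mu$ for some complex polynomial $f_k$ in $Y$, with $f_0=1$.

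Let $\sigma$ range over a compact subset of $(0,\infty)^n$. For small $\delta$, let $F_\delta(\sigma)$ be the resampling density of $p_{\delta\sigma_1}\otimes\dots\otimes p_{\delta\sigma_n}$. It is continuous in $\sigma$. If $(X,X')$ has this density, then

$$a_{kl}:=E\big[f_k(X)\bar f_l(X')\mid X\in A\big]=\int\frac{N_k\bar N_l}{N_0}\,d\nu^n,\qquad N_k=\int f_k(x)\prod_{j=1}^n\ell_{\delta\sigma_j}(x,z_j)\,d\mu(x).$$

By (4), the coefficient of $\delta^m$ in the product is a polynomial in $Y$ of degree at most $m$. Hence, in every $L^q(\nu^n)$ and uniformly in $\sigma$,

$$N_k=\delta^k\beta_k+O(\delta^{k+1}),\qquad\sum_k\beta_kw^k=\prod_jB(\sigma_jw,z_j).$$

In particular $N_0=1+O(\delta)$, so $\nu^n(N_0<1/2)=O(\delta^q)$ for every $q$. Since $N_k/N_0$ is a conditional expectation of $f_k(X)$, Hölder's inequality bounds the contribution of $\{N_0<1/2\}$ to $a_{kl}$ by $\|f_k\|_4\|f_l\|_4\,\nu^n(N_0<1/2)^{1/2}$. It follows that $\delta^{-k-l}a_{kl}\to\int\beta_k\bar\beta_l\,d\nu^n$. Thus

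$$\sum_{k,l}\delta^{-k-l}a_{kl}\,w^kw'^l\longrightarrow\prod_{j=1}^n\Psi(\sigma_jw,\sigma_jw'),$$

coefficient by coefficient and uniformly in $\sigma$.

Now take formal logarithms, and write $\log\Psi=\sum\psi_{kl}w^kw'^l$. Each $\psi_{kl}\sum_j\sigma_j^{k+l}$ is then a uniform limit of quantities determined by $F_\delta(\sigma)$.

If $\log\Psi$ is not a polynomial, take $n=D+1$ and choose non-zero coefficients of distinct total degrees $m_1,\dots,m_n\ge1$. The Jacobian of $\sigma\mapsto(\sum_j\sigma_j^{m_i})_{i\le n}$ is a non-zero multiple of a generalised Vandermonde determinant, so it does not vanish at distinct positive $\sigma_j$. The map is therefore injective on a small cube. For small $\delta$, $F_\delta$ sends opposite faces of this cube to disjoint sets, contradicting Proposition 2. □

## 4. From regular pair-copulae to Gaussian families

### *4.1. Repeated observations*

A channel is *differentiable* if $x\mapsto p(x,\cdot)$ is $C^1$ into $L^1$ and $I_p(x)=\int(\partial_xp)^2/p\,dz$ is locally bounded, where $a/0=\infty$ for $a>0$. Products of differentiable channels are differentiable, and their Fisher informations add. Writing $E_x$ for expectation given $X=x$, we have

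$$I_p(x)=\sup_{h\text{ bounded}}\frac{(\partial_xE_xh)^2}{\operatorname{Var}_xh}.\tag{5}$$

Suppose also that $\partial_xE_xh_1>0$ on $(0,1)$ for some bounded $h_1$. Then $1/I_p$ is locally bounded too. The form

$$\mathcal E_p(f)=\int_0^1\frac{f'(x)^2}{I_p(x)}\,dx,$$

on all locally absolutely continuous $f\in L^2$ for which it is finite, is closed and densely defined. Let $\mathcal A_p$ be its self-adjoint operator.

**Proposition 4.** *For such a channel, let $R_n$ be the resampling operator of $p^{\otimes n}$. Then $R_n\to1$ and $R_n^{\lfloor nt\rfloor}\to e^{-t\mathcal A_p}$ strongly, for each $t>0$.*

*Proof.* Put

$$\mathcal E_n(f)=n\langle f,(1-R_n)f\rangle=n\min_gE\big(f(X)-g(Z_1,\dots,Z_n)\big)^2.$$

By Mosco (1994), $n(1-R_n)\to\mathcal A_p$ in the strong resolvent sense if two conditions hold:

- (a) $\liminf\mathcal E_n(f_n)\ge\mathcal E_p(f)$ whenever $f_n\to f$ weakly.
- (b) Every $f$ is a strong limit of functions $f_n$ with $\limsup\mathcal E_n(f_n)\le\mathcal E_p(f)$.

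Both assertions then follow from the spectral theorem, since $(1-\lambda/n)^{\lfloor nt\rfloor}-e^{-t\lambda}\to0$ uniformly on $[0,n]$.

For (a) we use the van Trees argument (Gill and Levit, 1995). Let $S_n$ be the score of the sample and let $\psi\in C_c^1(0,1)$. For bounded $g$,

$$E\big[g\cdot(\psi'(X)+\psi(X)S_n)\big]=\int(\psi\,E_xg)'\,dx=0,$$

and this extends to square integrable $g$. Since $E_xS_n=0$, the Cauchy–Schwarz inequality gives

$$\Big(\int f_n\psi'\Big)^2\le\mathcal E_n(f_n)\Big(\frac1n\int\psi'^2+\int\psi^2I_p\Big).$$

Let $n\to\infty$. If $\liminf\mathcal E_n(f_n)$ is finite, the Riesz theorem shows that the distributional derivative of $f$ is $\phi I_p$, with $\int\phi^2I_p\le\liminf\mathcal E_n(f_n)$. This proves (a).

For (b), it suffices to treat smooth $f$ whose derivative has compact support, with $f_n=f$. Such functions are dense in the form domain, as one sees by truncating $f$, making it constant near $0$ and $1$, and mollifying. Let $\Gamma\subset(0,1)$ be a compact interval containing the support of $f'$ in its interior. We use a one-step estimator in the manner of Le Cam (van der Vaart, 1998).

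Extend $h_1$ to a sequence $(h_k)$ containing each rational-valued dyadic step function infinitely often. Put $m_k(x)=E_xh_k$ and

$$\omega_N(x)=\min_{k\le N}\frac{\operatorname{Var}_xh_k+1/k}{m_k'(x)^2}.$$

The functions $\omega_N$ are finite and continuous, and decrease to $1/I_p$ by (5). Fix $N$ and let $k(x)$ be the first minimising index. Since $\omega_N\le\omega_1$, the derivative $m'_{k(x)}(x)$ is bounded away from zero on $\Gamma$.

Fix $\gamma\in(0,1)$. Let $\xi$ be the point of $\Gamma$ at which $m_1$ is closest to the mean of $h_1$ over the first $\lfloor\gamma n\rfloor$ observations. If $\tilde x$ is the point of $\Gamma$ closest to $x$, then $E_x(\xi-\tilde x)^4=O(n^{-2})$ uniformly in $x$. With $k=k(\xi)$, and $\bar h_k$ the mean over the remaining observations, define the bounded estimator

$$g=f(\xi)+f'(\xi)\,\frac{\bar h_k-m_k(\xi)}{m_k'(\xi)}.$$

For $x\notin\Gamma$, we have $g=f(x)$ unless $|\xi-\tilde x|$ exceeds a fixed positive number. The mean squared error is then $O(n^{-2})$. For $x\in\Gamma$, and conditionally on $\xi$, the bias is $o(|\xi-x|)$. The variance is at most $(f'(x)^2\omega_N(x)+o(1))/((1-\gamma)n)$. Both error terms are bounded, and uniform as $|\xi-x|\to0$. Integrating gives

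$$\limsup\mathcal E_n(f)\le\frac1{1-\gamma}\int f'^2\omega_N.$$

Letting $\gamma\to0$ and $N\to\infty$ proves (b). □

Let $\mathcal S$ be the strong closure of the set of operators with kernels in $\mathcal K_2$. It is a semigroup, and it contains $e^{-t\mathcal A_p}$ by Proposition 4. Its members are contractions of $L^1$. Approximating an integrable kernel $k$ by finite sums of products of bounded functions shows that $S\mapsto(S\otimes1)k$ is continuous from $\mathcal S$ into $L^1$. Consequently,

$$\text{for }k\in\mathcal K_2\text{, the kernel of }SK\text{ lies in }\mathcal K_2\text{ and is continuous in }S\in\mathcal S.\tag{6}$$

### *4.2. The limiting diffusion*

Let $c\in\mathcal C_2$ be regular, with Fisher information $I$, and put $P_t=e^{-t\mathcal A_c}$. The coordinate $\theta(x)=\int_{1/2}^x\sqrt I$ ranges over an interval $(a,b)$. In this coordinate the uniform law has a smooth density $e^{-V}$, the form is $\int f'^2e^{-V}d\theta$, and $-\mathcal A_c$ acts as

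$$Lf=f''-V'f'.$$

The operator $P_t$ maps $L^2$ boundedly into the domain of each power of $\mathcal A_c$. Hence $P_th(\theta)$ is smooth on $(0,\infty)\times(a,b)$, and each derivative is locally bounded by a multiple of $\|h\|_2$. Thus $P_t$ has a kernel $p_t$, and $\theta\mapsto p_t(\theta,\cdot)$ is $C^1$ into $L^2$.

With $R_n$ as in Proposition 4 for the channel $c$, the kernel of $P_tR_n$ lies in $\mathcal K_2$ by (6). Its transpose $(R_n\otimes1)p_t$ converges to $p_t$. Therefore $p_t\in\mathcal K_2$, so the diffusion is itself a channel. Let $I_t(\theta)$ be its Fisher information in the coordinate $\theta$.

**Proposition 5.** *Each $I_t$ is locally bounded, and for each $\theta$,*

$$I_t(\theta)=\frac1{2t}-\frac{V''(\theta)}2+o(1)\qquad\text{as }t\to0.\tag{7}$$

*If $V$ is a polynomial and $t$ is small, then $I_t$ tends to zero at every finite endpoint of $(a,b)$.*

*Proof.* The upper bounds are local versions of the reverse Poincaré inequality (Bakry et al., 2014), obtained by Bernstein's method. For bounded $h$, let $u=P_th$ and $w=P_t(h^2)-u^2\ge0$. For smooth $\chi$, put

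$$\eta=\chi^2,\qquad\varrho=2V''\eta+L\eta-8\chi'^2.$$

From $(\partial_t-L)u'=-V''u'$ we obtain

$$(\partial_t-L)w=2u'^2,\qquad(\partial_t-L)(\eta u'^2)=-\varrho u'^2-2(\chi u''+2\chi'u')^2.$$

Suppose that $\eta u'^2$ tends to zero at both ends of an interval, locally uniformly in $t>0$. Suppose also that $\alpha\ge0$ is a $C^1$ function on $[0,s]$ such that, on this interval,

$$\alpha(0)=0,\qquad\alpha'\eta-\alpha\varrho\le2.\tag{8}$$

For $t>s$, consider $\alpha(\tau)\eta u'^2-w$, with $u$ and $w$ evaluated at time $t-s+\tau$. It is a subsolution, and it is non-positive on the parabolic boundary. By the maximum principle it is non-positive at $\tau=s$. The case $t=s$ follows by continuity. By (5),

$$\alpha(s)\,\eta\,I_t\le1\qquad(t\ge s).\tag{9}$$

Let $\Gamma\subset(a,b)$ be a compact interval and let $\kappa<\min_\Gamma V''$. Choose $\chi$ with compact support, equal to 1 on $\Gamma$ and in $[0,1)$ elsewhere. Near $\Gamma$ we have $\varrho\ge2\kappa\eta$, so $\varrho\ge2\kappa\eta-C(1-\eta)$ everywhere, for some $C$. Take $\alpha(\tau)=(e^{2\kappa\tau}-1)/\kappa$, read as $2\tau$ if $\kappa=0$. Then $\alpha'=2+2\kappa\alpha$, and (8) holds as long as $C\alpha\le2$. By (9), every $I_t$ is bounded on $\Gamma$, and

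$$I_t\le\frac1{2t}-\frac\kappa2+O(t)$$

there. Shrinking $\Gamma$ to a point gives the upper bound in (7).

For the lower bound at $\theta_0$, take $h\in C_c^\infty(a,b)$ equal to $\theta-\theta_0$ near $\theta_0$. The Taylor expansions of $P_th$ and $P_t(h^2)$ in $t$ hold in the graph norm of $\mathcal A_c$, and hence locally in $C^1$. At $\theta_0$ they give

$$u'=1-tV''+O(t^2),\qquad w=2t-2t^2V''+O(t^3).$$

Since $I_t\ge u'^2/w$, this proves (7).

Finally, let $V$ be a polynomial and let $a$ be finite. The form domain contains functions equal to 1 near $a$, so $e^{-V}u'=\int_a^\theta e^{-V}Lu$. Hence $u'^2=O(\theta-a)$, locally uniformly in $t>0$. Choose $\chi=(\theta-a)^{-1/4}$ near $a$, vanishing beyond some interior point. Then $\eta u'^2\to0$ at $a$. Moreover $\varrho\sim\frac14(\theta-a)^{-5/2}$, so $\varrho\ge\eta^5/8-C$ everywhere. With $\alpha(\tau)=\tau^2$,

$$\alpha'\eta-\alpha\varrho\le2\tau\eta-\tau^2\eta^5/8+C\tau^2.$$

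For small $\tau$ this is at most 2, as one sees by separating the cases $2\tau\eta\le1$ and $2\tau\eta>1$. By (9), $I_t\le t^{-2}(\theta-a)^{1/2}$ near $a$. The endpoint $b$ is treated in the same way. □

**Proposition 6.** *If $\mathcal C$ contains a regular pair-copula, then $\mathcal K_2$ contains the Gaussian copula with every correlation in $(0,1)$.*

*Proof.* Fix $t>0$ and put $n=D+1$. For $j=1,\dots,n$, the channel $c\otimes p_t^{\otimes j}$ satisfies the assumptions of Proposition 4. Its Fisher information in the coordinate $x$ is $I\cdot(1+jI_t)$. Let $\mathcal A_j$ be the corresponding operator.

For non-negative self-adjoint $\mathcal A,\mathcal B$ with densely defined form sum, $(e^{-s\mathcal A/m}e^{-s\mathcal B/m})^m$ converges strongly to $e^{-s(\mathcal A+\mathcal B)}$ (Kato, 1978). Hence $e^{-\mathcal A(\tau)}\in\mathcal S$ for the form sums $\mathcal A(\tau)=\sum_j\tau_j\mathcal A_j$, $\tau\in[1,2]^n$. These operators depend continuously on $\tau$, since nearby forms are comparable with constants close to 1.

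By (6), the kernel of $e^{-\mathcal A(\tau)}P_1$ defines a continuous map from $[1,2]^n$ into $\mathcal K_2$. By Proposition 2 it is not injective. Since $P_1$ has dense range, two of the forms coincide. Thus

$$\sum_{j=1}^n\frac{\lambda_j}{1+jI_t}=0\quad\text{a.e.}$$

for some $\lambda\ne0$. This non-zero rational function of $I_t$ has at most $D$ zeros. So $I_t$ takes at most $D$ values outside a null set.

Let $t\to0$ along a sequence. By (7), $V''$ also takes at most $D$ values outside a null set. Being continuous, it is constant.

Suppose that an endpoint is finite. For small $t$, the function $I_t$ tends to zero there, and so vanishes a.e. on an interval. Every $P_th$ is then constant on that interval, although $P_t$ has dense range. Hence $(a,b)=\mathbb R$, and $e^{-V}$ is a normal density. The semigroup $P_t$ is therefore the Ornstein–Uhlenbeck semigroup, and $p_t$ is the Gaussian copula with correlation $e^{-tV''}$. □

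### *4.3. From Gaussian pairs to the whole family*

In this subsection all variables are transformed to standard normal margins. We use two classical theorems (Lukacs, 1970). By Marcinkiewicz's theorem, a characteristic function that is the exponential of a polynomial is normal. By Cramér's theorem, independent variables with a normal sum are normal.

**Proposition 7.** *Suppose that $\mathcal K_2$ contains the Gaussian copulae with correlations in $(0,1)$. If $(G,Z)$ is any channel, and $G_1,G_2$ are conditionally independent copies of $G$ given $Z$, then $(G_1,G_2)$ is bivariate normal.*

*Proof.* Attach a variable $Y$ to $G$ by the Gaussian copula with correlation $s$, and drop $G$. This gives a continuous path of channels. By Mehler's formula,

$$\ell_s=\sum_m\frac{s^m}{m!}H_m(Y)\,E[H_m(G)\mid Z],$$

where $H_m$ are the monic Hermite polynomials. For $q\ge2$ we have $\|H_m\|_q\le(q-1)^{m/2}\sqrt{m!}$ (Janson, 1997). The $m$th term therefore has $L^q$-norm at most $(s(q-1))^m$, and (4) holds.

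Apply Proposition 3 with $A=(0,1)$ and $v=1$. Here

$$\Psi(w,w')=E\exp\big(wG_1+w'G_2-(w^2+w'^2)/2\big).$$

The moment generating function of $(G_1,G_2)$, which is entire, is thus the exponential of a polynomial. By Marcinkiewicz's theorem, every linear combination is normal. □

Whether a normal pair alone forces a conditionally i.i.d. sequence to be normal is studied by Newman (2026). We avoid that question by using the closure once more, which gives access to four copies.

*Proof of Theorem 1.* Take a member of $\mathcal C_d$ with $d\ge2$. Let $G$ be one of its variables and let $Z$ be the others. We first show that $G$ given $Z$ is normal with constant variance.

Let $G_1,\dots,G_4$ be conditionally independent copies of $G$ given $Z$. By Propositions 6 and 7, $(G_1,G_2)$ is normal. Its correlation $\rho=\operatorname{Var}E(G\mid Z)$ lies in $[0,1)$, since the pair has a density.

We shall use the following observation. If two conditionally i.i.d. variables are independent, their conditional law is non-random, because the conditional characteristic function has variance zero. This settles the case $\rho=0$.

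Let $\rho>0$. Starting from $(Z,G_1,G_2)$, attach a variable $O$ to $G_2$ by the Gaussian copula with correlation $s$. Duplicate over $(G_1,O)$, and let $W$ be the new copy of $G_2$. Since $(G_1,G_2,O)$ is normal,

$$W=\beta(G_1+\lambda G_2)+N,\qquad\beta>0,\qquad\lambda=\frac{s^2(1-\rho^2)}{\rho(1-s^2)},$$

where $N$ is normal and independent of $(Z,G_1,G_2)$. Now $(W,Z)$ is a channel. By Proposition 7, all cumulants of order at least three of

$$(G_1+\lambda G_2,\ G_3+\lambda G_4)$$

vanish, for every $\lambda>0$. They are polynomials in $\lambda$, so they also vanish at $\lambda=-1$.

The differences $G_1-G_2$ and $G_3-G_4$ are thus jointly normal. They are uncorrelated, and hence independent. By the observation, $G_1-G_2$ has conditional law $N(0,2-2\rho)$ given $Z$. By Cramér's theorem, $G$ given $Z$ is normal with variance $1-\rho$.

Let $f$ be the joint density of the $d$ normal scores. We have shown that the $i$th full conditional is normal, with a constant variance $\sigma_i^2>0$. The indicator of $\{f>0\}$ therefore depends on none of the coordinates, so $f>0$ a.e. Moreover,

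$$\log f(\boldsymbol y)+\sum_i\frac{y_i^2}{2\sigma_i^2}$$

is a.e. affine in each coordinate separately. By Fubini's theorem and linear interpolation in one coordinate at a time, it is a.e. a multi-affine polynomial.

If its degree were at least three, its leading part would be non-zero with mean zero on $\{-1,1\}^d$. It would then be positive on an open cone, and $f$ would not be integrable. Hence $\log f$ is quadratic, and the copula is Gaussian. □

## 5. From bounded densities to multinomial copulae

For a finite partition $\mathcal P$ of $(0,1)$, let $E_{\mathcal P}$ be the conditional expectation given $\mathcal P$, with kernel $e_{\mathcal P}$. We use repeatedly that if an operator has a bounded kernel and norm $\lambda$, then the kernel of its $m$th power is uniformly $O(\lambda^{m-2})$.

**Proposition 8.** *Let $K\ge0$ be a self-adjoint operator with bounded kernel in $\mathcal K_2$. Suppose that its fixed functions are the $\mathcal P$-measurable ones, and that $K\ne E_{\mathcal P}$. Let $\lambda\in(0,1)$ be the largest eigenvalue of $K-E_{\mathcal P}$. Then $\mathcal P$ and the $\lambda$-eigenfunctions generate a finite partition $\mathcal P'$. Moreover, $e_{\mathcal P}$ is joined to $e_{\mathcal P'}$ by a continuous path $g_s$, $0\le s\le\infty$, of $\mathcal P'\times\mathcal P'$-measurable members of $\mathcal K_2$.*

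*Proof.* The kernel is block diagonal. On a block $A$, with uniform law $\mu$, let the components of $Y$ be an orthonormal basis in $L^2(\mu)$ of the $\lambda$-eigenfunctions supported in $A$. The vector $Y$, which may be empty, is bounded and centred. With respect to $\mu$, the kernel of $K^m$ is $1+\xi_m(x,z)$, where $\int\xi_m(x,z)\,d\mu(z)=0$ and, uniformly,

$$\xi_m(x,z)=\lambda^m\big(Y(x)\cdot Y(z)+o(1)\big).$$

Take the product of $n=\lfloor s\lambda^{-2m}\rfloor$ copies of this channel. On $A\times A$, its resampling density with respect to $\mu\otimes\mu$ is $E\,\Theta(\ell)$, where $\ell(x)=\prod_i(1+\xi_m(x,z_i))$ and the $z_i$ are independent with law $\mu$. As in local asymptotic normality, expanding the logarithm gives

$$\log\ell(x)=Y(x)\cdot T_m-s|Y(x)|^2/2+o_P(1),\qquad T_m=\lambda^m\sum_iY(z_i).$$

The vectors $T_m$ are uniformly sub-Gaussian and converge in law to $\sqrt sN$, where $N$ is standard normal. Also $E\ell(x)^2\le(1+C\lambda^{2m})^n$ is bounded. Hence $\ell-\exp(Y\cdot T_m-s|Y|^2/2)\to0$ in $L^1$. By (2), the resampling densities converge in $L^1$ to

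$$\ell_s=E\,\Theta\big(\exp(\sqrt s\,Y\cdot N-s|Y|^2/2)\big).$$

Doing this on all blocks gives a continuous path $g_s\in\mathcal K_2$, $0\le s<\infty$, with $g_0=e_{\mathcal P}$. It describes resampling after observing the block and $sY(X)+\sqrt sN$.

Suppose that $Y$ has infinite support on some block. Then it has a non-zero asymptotic direction $v$. Otherwise, by the Nullstellensatz, the leading parts of the polynomials vanishing on the support would generate all monomials of large degree. Each such monomial would agree on the support with a polynomial of lower degree. The polynomials would then form a finite-dimensional space there, and the support would be finite.

A shift of $N$ gives $\ell_s(x,z)=\Xi(sY(x),\sqrt s,z)$, where

$$\Xi(y,\varepsilon,z)=E\,\frac{\exp\big((y+\varepsilon N)\cdot Y(z)-\varepsilon^2|Y(z)|^2/2\big)}{\int\exp\big((y+\varepsilon N)\cdot Y-\varepsilon^2|Y|^2/2\big)\,d\mu}.$$

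This function is smooth in $(y,\varepsilon)$, uniformly in $z$, and even in $\varepsilon$. Taylor's formula gives (4), with

$$B(w,z)=\frac{e^{wv\cdot Y(z)}}{M(wv)},\qquad\Psi(w,w')=\frac{M(wv+w'\bar v)}{M(wv)M(w'\bar v)},$$

where $M$ is the moment generating function of $Y$. By Proposition 3 there is a polynomial $\Pi$ with

$$M(w(v+\bar v))=M(wv)\,M(w\bar v)\,e^{\Pi(w)}\qquad(w\in\mathbb C).$$

Since $Y$ is bounded, the three factors $M$ are entire of order at most one. Hadamard's factorisation theorem then gives $\deg\Pi\le1$. But the coefficient of $w^2$ in $\Pi$ is $E|v\cdot Y|^2=|v|^2>0$, a contradiction.

Thus $Y$ takes finitely many values on each block. As $s\to\infty$, the observation identifies this value with probability tending to one, so $g_s\to e_{\mathcal P'}$. □

*Proof of Theorem 2.* Regard the member as a channel $p$ for one of its variables. Then $Q=R_p$ has a bounded kernel. It suffices to find a finite partition $\mathcal P$ such that $Qf=0$ whenever $E_{\mathcal P}f=0$. By (3), $p(x,z)$ then depends on $x$ only through $\mathcal P$, and the argument can be repeated for each variable. Suppose that there is no such partition.

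The fixed functions of $Q$ form a finite-dimensional vector lattice containing the constants. They are therefore the measurable functions of a finite partition $\mathcal P_0$. The kernel of $Q^m$ converges uniformly to $e_{\mathcal P_0}$, so $e_{\mathcal P_0}\in\mathcal K_2$. Replace $Q$ by a large power, which does not change its null space. Its kernel $q$ then lies between positive constants on the diagonal blocks of $\mathcal P_0$.

For every $n$, we construct a finite refinement $\mathcal P_n$ of $\mathcal P_0$ with $e_{\mathcal P_n}\in\mathcal K_2$, and a continuous family of channels $p_\tau$, indexed by an $n$-cube, such that:

1. Each $p_\tau$ depends on $x$ only through $\mathcal P_n$, and its observation determines the block of $\mathcal P_0$.
2. The map $\tau\mapsto r_{p_\tau}$ sends opposite faces to disjoint sets.

This contradicts Proposition 2. For $n=0$, take the channel $e_{\mathcal P_0}$.

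Given stage $n$, let $K$ be the resampling operator of $q\otimes e_{\mathcal P_n}$. It is block diagonal, and its kernel on a block $A$ of $\mathcal P_n$ is

$$\int\frac{q(x,z)\,q(x',z)}{Q1_A(z)}\,dz.\tag{10}$$

This lies between positive constants, so the fixed functions of $K$ are the $\mathcal P_n$-measurable ones. Since $K\ge Q^2$ by (3), our supposition gives $K\ne E_{\mathcal P_n}$.

Proposition 8 now provides $\mathcal P_{n+1}$ and a path $g_s$, with operators $G_s$. Let $y$ be one of its eigenfunctions, supported in one block. Then $E_{\mathcal P_n}y=0$ and $E_{\mathcal P_{n+1}}y=y$. Also $Qy\ne0$, by (10).

Let $k_s$ be the kernel of $G_sQ^m$, and put $p_{\tau,s}=p_\tau\otimes k_s$ for $s\in[0,\infty]$. Property 1 holds at stage $n+1$. As $m\to\infty$, we have $k_s\to e_{\mathcal P_0}$ uniformly in $s$, and this limit adds no information to $p_\tau$. Hence $r_{p_{\tau,s}}\to r_{p_\tau}$ uniformly. Fix $m$ so large that the first $n$ pairs of opposite faces still have disjoint images.

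At $s=0$, the channel depends on $x$ only through $\mathcal P_n$, so $R_{p_{\tau,0}}y=0$. At $s=\infty$, (3) gives

$$\langle y,R_{p_{\tau,\infty}}y\rangle\ge\|Q^my\|^2>0.$$

The last pair of faces therefore has disjoint images too, which completes the induction. □

## 6. Examples

### *6.1. The usual pair-copulae*

The first regularity condition holds if $c>0$ and all $u$-derivatives of $\log c$ are bounded on $\Gamma\times(0,1)$, for each compact $\Gamma\subset(0,1)$. One may then differentiate under the integral sign. The explicit densities show that this is the case for the t-copula and for the Clayton ($\vartheta>0$), Gumbel and Joe ($\vartheta>1$) and Frank ($\vartheta\ne0$) copulae. For the Gaussian copula, the condition follows from its form as a normal location model.

The second condition holds if $P(V\le1/2\mid U=u)$ has a non-vanishing derivative. For the Clayton copula this probability is $(1+(2^\vartheta-1)u^\vartheta)^{-1-1/\vartheta}$. For the t-copula with $\rho\ne0$, it is

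$$t_{\nu+1}\Big(-\rho x\sqrt{\tfrac{\nu+1}{(1-\rho^2)(\nu+x^2)}}\Big),\qquad x=t_\nu^{-1}(u).$$

Both have non-vanishing derivatives, and differentiating $\partial_uC(u,1/2)$ gives the same conclusion for the other families listed, and for the Gaussian with $\rho\ne0$.

**Corollary 1.** *No closed, finite-dimensional family contains a t-copula with $\rho\ne0$, or a Clayton, Gumbel, Joe or Frank copula with parameter as above. Nor does one contain a pair-copula, other than independence, with a continuous density on $[0,1]^2$. The Gaussian family is maximal among closed, finite-dimensional families.*

*Proof.* The first and last statements follow from Theorem 1. The second follows from Theorem 2, since a continuous density with finitely many values is constant. □

In particular, consider the regular vines built from a finite-dimensional list of pair-copulae that includes a regular one. Unless the list is purely Gaussian, these vines do not form a closed family. No finite number of additional parameters can repair this.

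### *6.2. Closed families*

Both conclusions occur. The non-singular Gaussian copulae form a closed, finite-dimensional family. So do the checkerboard copulae on a fixed grid of $N$ equal intervals.

Some assumption on the members is also needed. Write each variable as $U_i=(J_i+\tilde U_i)/N$, with $J_i$ an integer and $\tilde U_i\in[0,1)$. Let the $J_i$ have any joint law with uniform margins, and let the $\tilde U_i$, independently of them, have a Gaussian copula. These copulae form a closed, finite-dimensional family, most of whose members are neither Gaussian nor multinomial.

## 7. Conclusions

Under the assumptions of Theorems 1 and 2, a finite number of parameters, closure under margins and closure under Markov combinations lead back to the two classical models. This gives a precise sense in which the doubt of Hobæk Haff et al. (2016) is justified. It does not prevent the use of non-Gaussian clique copulae on one fixed graph. It shows that a regular non-Gaussian method must leave its family, as vines do, or become nonparametric.

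Two questions remain open. First, we have not classified the families that escape both theorems. The example in Section 6.2 suggests that they are assembled from Gaussian and finite components. Second, the proofs use separators of unbounded size, and we do not know whether a fixed size suffices.
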